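# Optimal Projections When the Number of Directions Slightly Exceeds the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based statistics can be computed quickly if the Euclidean norm in $\mathbb R^p$ is replaced by a multiple of $\sum_{i=1}^n|u_i^Tv|$. The best worst-case error is determined by the least squared distortion $D(p,n)$ of this sum. Yu and Huo found the optimal directions for $p=2$ and for $n=p$, and Joós and Lángi settled $n=p+1$. We determine the first two asymptotic terms for $n=p+k$ throughout the range $2\le k=o(\log n)$:
$$D(p,n)=\frac n2-(\gamma_k+o(1))\,n^{1-1/(k-1)}.$$
The constant $\gamma_k$ is given by a variational formula, with $\gamma_2=\pi/2$, $1.346<\gamma_3<1.415$, and $\gamma_k\to1$. The leading term changes once $k$ has order $\log n$. For $n=p+2$ we give explicit directions whose squared distortion exceeds the optimum by $o(1)$.

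## 1 Introduction

The energy statistic and the distance covariance depend on all pairwise distances in a sample. For $m$ univariate observations they can be computed in $O(m\log m)$ operations (Huo and Székely, 2016; Huang and Huo, 2017). Multivariate data can be reduced to this case by the approximation
$$\|v\|\approx C_n\sum_{i=1}^n|u_i^Tv|,\qquad v\in\mathbb R^p .$$
The cost grows with $n$, so the directions should be chosen well. Yu and Huo (2019) proposed to choose them by solving
$$\min_{C_n,\ \|u_i\|=1}\ \max_{\|v\|=1}\ \Big|C_n\sum_{i=1}^n|u_i^Tv|-1\Big|. \tag{1}$$
They showed that equally spaced lines are optimal when $p=2$, and that an orthonormal basis is optimal when $n=p$. For other cases they gave a local search algorithm.

In geometric terms, (1) asks for the zonotope $\sum_i[-u_i,u_i]$ with the least ratio of circumradius to inradius. The closest earlier result is Corollary 2 of Joós and Lángi (2023), which builds on Bezdek (2000). It shows that the vertices of a regular simplex are optimal when $n=p+1$. For fixed $p$ and $n\to\infty$, error rates were obtained by Bourgain, Lindenstrauss and Milman (1989), Matoušek (1996) and Siegel (2023). When $p$ is large, the width estimates of Kashin (1977) and Garnaev and Gluskin (1984) give orders of magnitude, up to constant factors. We know of no earlier sharp asymptotics for $n=p+k$ with $k\ge2$ small.

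This paper obtains such asymptotics, with matching upper and lower bounds in the second term. We encode the linear relations among the directions by $n$ points in a $k$-dimensional normed space. A short matching of these points forces a large distortion. In the other direction, a solution of the linear program dual to the matching problem can be turned into good directions.

Section 2 formulates the problem and states the basic lemmas. Section 3 gives bounds valid for every $n$. Section 4 contains the main theorem, and Section 5 concludes. The proofs are in the appendix (Section 6).

Throughout, $k=n-p\ge2$ and $d=k-1$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_K$ for the norm with unit ball $K$. All convex bodies are symmetric about the origin. The volume of a set $K$ is $|K|$.

## 2 Problem formulation

For $u_1,\dots,u_n$ spanning $\mathbb R^p$, let $V_{\max}$ and $V_{\min}$ be the maximum and minimum of $\sum_i|u_i^Tv|$ over unit vectors $v$. Define
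$$D(p,n)=\min_{\|u_i\|=1}\frac{V_{\max}^2}{V_{\min}^2},\qquad D^*(p,n)=\inf_{u_i\in\mathbb R^p}\frac{V_{\max}^2}{V_{\min}^2}.$$
The second quantity allows unequal weights, so $D^*\le D$. Yu and Huo show that the value of (1) is $(\sqrt D-1)/(\sqrt D+1)$, and that
$$V_{\max}=\max_{s\in\{-1,1\}^n}\Big\|\sum_is_iu_i\Big\|. \tag{2}$$

Put $\mu_{ij}=\max_\pm\|u_i\pm u_j\|$.

**Lemma 1.** *For every set $\mathcal M$ of disjoint pairs of indices,*
$$V_{\max}^2\ge\sum_{\{i,j\}\in\mathcal M}\mu_{ij}^2+\sum_{l\text{ unmatched}}\|u_l\|^2 .$$

To find pairs with large $\mu_{ij}$ we use Gale duality. By continuity and scaling, in proving lower bounds we may assume that every $p$ of the $u_i$ are independent and that $V_{\min}=1$. Choose $a_1,\dots,a_n\in\mathbb R^k$ such that
$$E:=\{(u_i^Tv)_{i\le n}:v\in\mathbb R^p\}=\Big\{x\in\mathbb R^n:\sum_ix_ia_i=0\Big\}.$$
Then every $k$ of the $a_i$ are independent. Changing the sign of $u_i$ changes that of $a_i$. Set
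$$K=\operatorname{conv}\{\pm a_1,\dots,\pm a_n\},\qquad b_i=a_i/\|a_i\|_K. \tag{3}$$

For unit vectors $b,b'$ of any norm $\|\cdot\|_K$, we measure the separation of their lines by
$$\tau(b,b')=\min_{|\alpha|+|\beta|=1}\|\alpha b+\beta b'\|_K\in[0,1].$$

**Lemma 2.** *In the setting of (3), let $i\ne j$ and $\tau_{ij}=\tau(b_i,b_j)$.*

*(a) If $\tau_{ij}<1$, then $\mu_{ij}\ge1/(1+\tau_{ij})$.*

*(b) If $\tau=\frac12\|b_i-b_j\|_K\le\frac12$, then $\|u_i-u_j\|\ge1/(1+\tau)$.*

For upper bounds we start from the $a_i$ instead. The next two lemmas show that well-separated lines give good directions.

**Lemma 3.** *Let $a_1,\dots,a_n$ be unit vectors of a normed space. Suppose $\sum_lx_la_l=0$ and $\|x\|_1=1$. Let $x_i,x_j$ be the two entries of largest modulus, and put $t=1-|x_i|-|x_j|$. Then $\|x\|_\infty\le\frac12$, $\ \tau(a_i,a_j)\le t/(1-t)$, and*
$$\|x\|^2\le\tfrac12-t_0+2t_0^2\qquad\text{whenever }0\le t_0\le\min(t,\tfrac14).$$

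**Lemma 4.** *Let $a_1,\dots,a_n$ be unit vectors of a normed space of dimension at most $k$, with $\tau(a_i,a_j)\ge\tau\ge0$ for $i\ne j$. Let $E$ be a $p$-dimensional subspace of $\{x:\sum_ix_ia_i=0\}$, and let $u_i$ be the orthogonal projection of $e_i$ onto $E\cong\mathbb R^p$. Put $\psi=\min(\frac12,\frac12-\tau+3\tau^2)$. Then these $u_i$ satisfy $V_{\max}^2/V_{\min}^2\le n\psi$. Moreover, $D(p,n)\le(\sqrt n+k)^2\psi$.*

## 3 Derivable analytical results

### 3.1 Special case when $n=p+2$

With two extra directions, the optimum can be found up to an additive error that tends to zero.

**Theorem 1.** *For $n=p+2\ge3$,*
$$\frac{n-\pi}2-\frac2{\sqrt n}\le D^*(p,n)\le D(p,n)\le\frac{n-\pi}2+\frac8n .$$
*For even $n$, the term $-2/\sqrt n$ can be omitted. The upper bound holds for the unit vectors with*
$$u_i^Tu_j=-\frac2{n-2}\cos\frac{(i-j)\pi}n,\qquad i\ne j. \tag{4}$$

The directions (4) therefore have optimal squared distortion within a factor $1+O(n^{-3/2})$, and within $1+O(n^{-2})$ for even $n$. The lower bound is a discrete relative of the bound $2\pi$ for the quotient girth of a normed space. That invariant was introduced by Faifman (2011), and the bound is due to Bernig (2014).

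### 3.2 Explicit bounds when $n\ge p+3$

**Theorem 2.** *For $k\ge3$,*
$$\frac{n-1}2-\frac d{d-1}\,k^{1/d}\,n^{1-1/d}\le D^*(p,n)\le\frac n2-n^{1-1/d}+5n^{1-2/d}.$$
*The upper bound holds for $D(p,n)$ after adding $k\sqrt n+k^2/2$.*

If $k\to\infty$ and $k=o(\log n)$, these bounds agree in their first two terms. For fixed $k$ they leave a constant factor in the second term, which the next section removes.

## 4 Asymptotic solution in general cases

We use the moat packings of matching theory; see Jünger and Pulleyblank (1995). A family of sets is *laminar* if any two members are nested or disjoint.

**Definition 1 (moat packing).** Let $B\subset\mathbb R^d$ be a convex body. A moat packing for $B$ consists of a set $Z$ of $N$ points, a laminar family of odd-size subsets of $Z$ that includes all singletons, and weights $y_S\ge0$ on its members, such that
$$\sum_{S\text{ containing exactly one of }z,z'}y_S\le\|z-z'\|_B\qquad(z,z'\in Z). \tag{5}$$
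Its *value* is $Y=\sum_Sy_S$. Its *radii* are $r_z=\sum_{S\ni z}y_S$, and its *region* is $\bigcup_z(z+r_zB)$. We put
$$\sigma(B)=\sup\frac{Y^d}{N^{d-1}|Q|},$$
where the supremum is over all moat packings and all parallelepipeds $Q$ containing the region.

For a convex body $K\subset\mathbb R^k$ and $\theta\in S^d$, let $P_\theta$ be the orthogonal projection onto $\theta^\perp$. With $d\theta$ denoting surface measure, define
$$B_\theta=\|\theta\|_K\,P_\theta K,\qquad I(K)=\frac12\int_{S^d}\sigma(B_\theta)\,d\theta,\qquad \gamma_k=\sup_KI(K)^{1/d}. \tag{6}$$
Let $\Delta_d$ be the sphere packing density of $\mathbb R^d$, and let $C_k'=\sqrt\pi\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$.

**Lemma 5.** *The number $|B|\sigma(B)$ lies between the translative packing density of $B$ and $1$. Moreover,*
$$\Delta_d\,C_k'\le\gamma_k^d\le C_k' .$$

In particular, $\gamma_2=\pi/2$ and $(\pi/\sqrt3)^{1/2}\le\gamma_3\le\sqrt2$. The following is our main result.

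**Theorem 3.** *Let $n=p+k\to\infty$ with $2\le k=o(\log n)$. Then both $D(p,n)$ and $D^*(p,n)$ equal*
$$\frac n2-(\gamma_k+o(1))\,n^{1-1/(k-1)}.$$
*The constants satisfy $\gamma_k\ge1$ and $\lim_{k\to\infty}\gamma_k=1$.*

*If instead $k\ge c\log n$ for a fixed $c>0$, and $k=o(\sqrt n)$, then $\limsup D(p,n)/n<\frac12$.*

**Remark.** The known cases are $D(p,p)=p$ and $D(p,p+1)=(p+1)/2+O(1/p)$. Thus the first extra direction roughly halves the squared distortion. Theorem 3 shows that the second lowers it by only $(\pi-1)/2+o(1)$, while the third lowers it by $(\gamma_3+o(1))\sqrt p$. It also shows that unequal weights improve neither of the first two terms.

## 5 Conclusion

We have determined two asymptotic terms of the optimal squared distortion for $2\le n-p=o(\log n)$, and shown that the leading term $n/2$ fails when $n-p$ reaches order $\log n$. The second term is explicit when $n=p+2$ and when $n-p\to\infty$. For fixed $k\ge3$ its coefficient is given by (6), which we have bounded but not evaluated in closed form. We do not identify exact minimizers for individual values of $n$.

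## 6 Appendix

We use the following classical results. For F1–F3 see Schneider (2014), and for F4 see Martini, Swanepoel and Weiss (2001). F5 is the metric case of the $T$-join theorem of Edmonds and Johnson (1973), with the usual uncrossing; see Schrijver (2003, Chapter 29).

- **F1 (John).** Every convex body in $\mathbb R^k$ has a linear image lying between the Euclidean balls of radii $1$ and $\sqrt k$.
- **F2 (Brunn–Minkowski).** For nonempty compact $X,X'\subset\mathbb R^d$, we have $|X+X'|^{1/d}\ge|X|^{1/d}+|X'|^{1/d}$.
- **F3 (Blaschke–Santaló; Petty).** A planar convex body and its polar satisfy $|K||K^\circ|\le\pi^2$. In $\mathbb R^k$, the quantity $|K|^{k-1}\int_{S^{k-1}}|P_\theta K|^{-k}d\theta$ is maximized by the Euclidean ball.
- **F4 (Gołąb).** The unit circle of a normed plane has length at most $8$ in its own norm.
- **F5 (matching duality).** Let $\rho$ be a metric on a finite set of even size. The least $\rho$-length of a perfect matching equals $\sum_Sy_S$ for some nonnegative weights on a laminar family of odd subsets that satisfy (5) with $\rho(z,z')$ on the right.

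### 6.1 Proof of Lemma 1

For each pair, fix the relative sign that attains $\mu_{ij}$. Give the pairs and the unmatched vectors independent uniform signs. The expected squared norm of the resulting sum is the stated right-hand side, and (2) applies. ∎

### 6.2 Proof of Lemma 2

Suppose $|\alpha|+|\beta|=1$ and $\|\alpha b_i+\beta b_j\|_K=\tau<1$. By the definition of $K$, we can write $\alpha b_i+\beta b_j=\sum_ly_la_l$ with $\|y\|_1=\tau$. Then
$$x=\frac{\alpha}{\|a_i\|_K}e_i+\frac{\beta}{\|a_j\|_K}e_j-y\in E.$$
Put $t=|y_i|+|y_j|$. Since every $\|a_l\|_K\le1$, we have $|x_i|+|x_j|\ge1-t>0$. The other entries have total modulus $\tau-t\le\tau(1-t)$.

Write $x=(u_l^Tv)_l$. As $V_{\min}=1$,
$$0<\|v\|\le\|x\|_1\le(1+\tau)(|x_i|+|x_j|)\le(1+\tau)\mu_{ij}\|v\|.$$
This proves (a).

For (b), take $\alpha=-\beta=\frac12$. Since $\tau\le\frac12$, we have $x_i\ge0\ge x_j$. Hence $|x_i|+|x_j|=(u_i-u_j)^Tv$, and $\|u_i-u_j\|$ can replace $\mu_{ij}$ in the last display. ∎

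### 6.3 Proof of Lemma 3

The triangle inequality gives $|x_l|\le1-|x_l|$ for every $l$. It also shows that $x_ia_i+x_ja_j$ has norm at most $t$, so $(1-t)\tau(a_i,a_j)\le t$.

Finally, $(|x_l|)_l$ is majorized by $(\frac12,\frac12-t_0,t_0,0,\dots,0)$. The sum of squares of the latter vector is $\frac12-t_0+2t_0^2$. ∎

### 6.4 Proof of Lemma 4

For $x\in E$ we have $u_i^Tx=x_i$. Hence $V_{\max}\le\sqrt n$ and
$$V_{\min}^{-2}=\max\{\|x\|^2:x\in E,\ \|x\|_1=1\}.$$
Lemma 3 with $t_0=0$ bounds this by $\frac12$, which equals $\psi$ when $\tau\ge\frac13$. When $\tau<\frac13$, take $t_0=\tau/(1+\tau)\in[\tau-\tau^2,\tau]$. In both cases $V_{\min}^{-2}\le\psi$.

Now replace each $u_i$ by $u_i/\|u_i\|$, or by any unit vector if $u_i=0$. Since $\|u_i\|\le1$, this does not decrease $V_{\min}$. It increases $V_{\max}$ by at most
$$\sum_i(1-\|u_i\|)\le\sum_i(1-\|u_i\|^2)=k. \qquad∎$$

### 6.5 Proof of Theorem 1

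*Upper bound.* Apply Lemma 4 in the Euclidean plane, with $a_j=(\cos\frac{j\pi}n,\sin\frac{j\pi}n)$ and $\tau=\sin\frac\pi{2n}$. The projection onto $E$ has entries $\delta_{ij}-\frac2n\cos\frac{(i-j)\pi}n$. Thus the $u_i$ have equal lengths, and rescaling them gives (4). Therefore
$$D\le\frac n2-n\tau+3n\tau^2\le\frac{n-\pi}2+\frac{\pi^3}{48n^2}+\frac{3\pi^2}{4n}\le\frac{n-\pi}2+\frac8n .$$

*A bound for consecutive pairs.* Use the setting of (3). After changing signs and relabelling, the points $b_1,\dots,b_n,b_{n+1}=-b_1$ occur in order along half of $\partial K$. Put $u_{n+1}=-u_1$. We claim that
$$\sum_{i=1}^n\mu_{i,i+1}^2\ge n-\pi. \tag{7}$$

Fix $i$, and use coordinates $(z_1,z_2)$ in the basis $b_i,b_{i+1}$. Let $X_1$, $X_2$ and $T$ be the maxima over $K$ of $|z_1|$, $|z_2|$ and $|z_1|+|z_2|$. Then $T=1/\tau_{i,i+1}$. Put $g_i=(X_1X_2)^{-1/2}$.

Choose points $(X_1,y)$ and $(x,X_2)$ of $K$. We have
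$$X_2\,(X_1,y)-y\,(x,X_2)=(X_1X_2-xy,\,0).$$
Since $\|b_i\|_K=1$, this gives $X_1X_2-xy\le X_2+|y|$. Symmetrically, $X_1X_2-xy\le X_1+|x|$. The average of these two bounds is at most $T$. Hence
$$X_1X_2\le T+|x||y|\le T+(T-X_1)(T-X_2),$$
which simplifies to $X_1+X_2\le T+1$.

If $T>1$, Lemma 2(a) now yields
$$\mu_{i,i+1}^2\ge1-\frac2{T+1}\ge1-\frac2{X_1+X_2}\ge1-g_i .$$
If $T=1$, then $X_1=X_2=1$, and $\mu_{i,i+1}^2\ge1-g_i$ is trivial.

It remains to bound $\sum_ig_i$. Let $\phi(w)=\max_{z\in K}|\det(w,z)|$. The body $K'=\{\phi\le1\}$ is a rotation of $K^\circ$. Let $\Sigma_i$ be the cone generated by $b_i,b_{i+1}$, and put $J=|\det(b_i,b_{i+1})|$. Then $\phi(b_i)=JX_2$ and $\phi(b_{i+1})=JX_1$. Inscribed triangles give
$$|K\cap\Sigma_i|\ge\frac J2,\qquad |K'\cap\Sigma_i|\ge\frac1{2JX_1X_2}.$$
The cones $\Sigma_i$ tile a half-plane. By Cauchy–Schwarz and F3,
$$\sum_ig_i\le2\sum_i\sqrt{|K\cap\Sigma_i|\,|K'\cap\Sigma_i|}\le\sqrt{|K||K^\circ|}\le\pi .$$
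This proves (7).

*Even $n$.* The consecutive pairs form two perfect matchings. Averaging Lemma 1 over them gives $V_{\max}^2\ge(n-\pi)/2$.

*Odd $n$.* For each index, leave it unmatched and pair the others consecutively around the cycle. Each consecutive pair occurs in $(n-1)/2$ of these $n$ matchings. Averaging Lemma 1 gives
$$V_{\max}^2\ge\frac{n-1}{2n}(n-\pi)+\frac1n\sum_i\|u_i\|^2. \tag{8}$$

Let $q=\lceil2\sqrt n\rceil\ge4$. By F4, the half of $\partial K$ containing the $b_i$ splits into $q$ arcs of $K$-length at most $4/q$. For two points in the same arc, Lemma 2(b) gives $\|u_i-u_j\|^2\ge1-4/q$.

Any $L$ vectors satisfy $L\sum_i\|u_i\|^2\ge\sum_{i<j}\|u_i-u_j\|^2$. So an arc with $L$ points contributes at least $\frac{L-1}2(1-\frac4q)$ to $\sum_i\|u_i\|^2$. Summing over the arcs,
$$\frac1n\sum_i\|u_i\|^2\ge\frac12\Big(1-\frac qn\Big)\Big(1-\frac4q\Big)\ge\frac12-\frac2{\sqrt n}.$$
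Substituting in (8) completes the proof. ∎

### 6.6 Proof of Theorem 2

*Lower bound.* We bound a greedy matching by a packing argument, as in Avis (1981). In the setting of (3), take any $N\ge2$ of the $b_i$, and let $\tau>0$ be their least $\tau_{ij}$. The $2N$ bodies $\pm b_i+\tau K$ have disjoint interiors and lie in the shell $1-\tau\le\|z\|_K\le1+\tau$. Thus
$$2N\tau^k\le(1+\tau)^k-(1-\tau)^k\le2k\tau(1+\tau)^d,$$
so $\tau/(1+\tau)\le(k/N)^{1/d}$. It follows that some pair has
$$\mu_{ij}^2\ge1-2(k/N)^{1/d}.$$
This comes from Lemma 2(a) if $\tau<1$, and the right side is nonpositive if $\tau=1$.

Remove that pair and repeat, with $N=n,n-2,\dots$. Since $2N^{-1/d}\le\int_{N-2}^Nx^{-1/d}dx$, Lemma 1 gives
$$V_{\max}^2\ge\lfloor n/2\rfloor-k^{1/d}\int_0^nx^{-1/d}\,dx,$$
which implies the stated bound.

*Upper bound.* We use a checksum of the kind familiar from codes for asymmetric errors. Let $M=\lceil n^{1/d}/2\rceil$. The number of pairs $\pm w$ with $w\in\mathbb Z^k$ and $\|w\|_\infty=M$ is
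$$\tfrac12\big((2M+1)^k-(2M-1)^k\big)\ge k(2M)^d\ge kn.$$
Hence we can choose $n$ of these pairs with the same value of $\|w\|_1$ modulo $k$.

Suppose that $w,w'$ belong to chosen pairs and that $\|\alpha w-\beta w'\|_\infty<\frac12$, where $\alpha\ge\beta\ge0$ and $\alpha+\beta=1$. We show that $w=w'$. With $s=\alpha-\beta$, every coordinate satisfies
$$-1<|w_l|-|w'_l|+s(|w_l|+|w'_l|)<1 .$$
The right inequality gives $|w_l|\le|w_l'|$. At a coordinate with $|w_l|=M$, it follows that $|w'_l|=M$ and $2Ms<1$. The left inequality then shows that $|w'_l|-|w_l|\in\{0,1\}$ for all $l$.

At least one of these differences is zero, so their sum lies in $[0,k-1]$. The congruence forces all of them to vanish. Finally, $w_l=-w'_l\ne0$ would give $|\alpha w_l-\beta w'_l|\ge1$. Hence $w=w'$.

Take one $w$ from each chosen pair, and let the $a_i$ be the vectors $w/M$. In the maximum norm they satisfy $\tau(a_i,a_j)\ge\tau:=1/(2M)$. Since $n^{-1/d}-2n^{-2/d}\le\tau\le n^{-1/d}$, Lemma 4 applies with
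$$\psi\le\min\big(\tfrac12,\ \tfrac12-n^{-1/d}+5n^{-2/d}\big). \tag{9}$$
Both upper bounds follow. ∎

### 6.7 Proof of Lemma 5

A packing of $N$ translates of $B$ in a cube $Q$ is a moat packing with weight $1$ on each singleton. It gives $|B|\sigma(B)\ge N|B|/|Q|$, which proves the lower bound on $\sigma$.

For the upper bound, normalize volume so that $|B|=1$. For a member $S$ of the laminar family, let $N_S$ be its size, and put
$$Y_S=\sum_{S'\subseteq S}y_{S'},\qquad r_z^S=\sum_{S':\,z\in S'\subseteq S}y_{S'},\qquad R_S=\bigcup_{z\in S}(z+r_z^SB).$$
If two members $S,S'$ are disjoint, (5) shows that $|R_S\cap R_{S'}|=0$.

We prove by induction that $Y_S\le N_S^{1-1/d}|R_S|^{1/d}$. Equality holds for singletons. Otherwise, let $S_1,\dots,S_l$ be the maximal members properly contained in $S$. They partition $S$, and $R_S=R'+y_SB$ with $R'=\bigcup_jR_{S_j}$. The induction hypothesis, Hölder's inequality and F2 give
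$$Y_S=\sum_jY_{S_j}+y_S\le N_S^{1-1/d}\big(|R'|^{1/d}+y_S\big)\le N_S^{1-1/d}|R_S|^{1/d}.$$
Applying Hölder's inequality to the maximal members of the whole family gives $Y\le N^{1-1/d}|Q|^{1/d}$. Thus $|B|\sigma(B)\le1$.

Consequently,
$$I(K)\le\frac12\int_{S^d}\frac{d\theta}{\|\theta\|_K^d\,|P_\theta K|}\le\frac12\,(k|K|)^{d/k}\Big(\int_{S^d}|P_\theta K|^{-k}d\theta\Big)^{1/k}\le C_k' .$$
The second step is Hölder's inequality. The third is F3, since the last two expressions in $K$ both equal $C_k'$ for the Euclidean ball. These two steps amount to Bernig's (2014) bound on the quotient surface area of a unit sphere.

Finally, the Euclidean ball has $I(K)\ge\Delta_dC_k'$. ∎

### 6.8 Propositions needed for Theorem 3

Suppose $K\subset\mathbb R^k$ lies between the Euclidean balls of radii $1/R$ and $R$. Let $\varepsilon>0$ be small. Constants in $O(\varepsilon)$ depend only on $k$ and $R$.

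Independently of $K$, partition a closed hemisphere into finitely many Jordan measurable cells of positive measure and diameter at most $\varepsilon$. Choose a point $\theta_\nu$ in cell $\nu$. Let $\Omega_\nu\subset\theta_\nu^\perp$ be the image of that cell under the chart
$$w\mapsto \frac{w}{\theta_\nu^Tw}-\theta_\nu .$$
Write $B_\nu=B_{\theta_\nu}$ and $\sigma_\nu=\sigma(B_\nu)$.

**Proposition 1.** $\sum_\nu\sigma_\nu|\Omega_\nu|=(1+O(\varepsilon))\,I(K)$.

*Proof.* By its definition, $\sigma$ is invariant under rotations, is nonincreasing under inclusion, and satisfies $\sigma(\lambda B)=\lambda^{-d}\sigma(B)$. For $\theta$ in cell $\nu$, a rotation within $O(\varepsilon)$ of the identity takes $\theta$ to $\theta_\nu$. It takes $B_\theta$ to a body between $(1-O(\varepsilon))B_\nu$ and $(1+O(\varepsilon))B_\nu$. Hence $\sigma(B_\theta)=(1+O(\varepsilon))\sigma_\nu$. The same argument shows that $\sigma(B_\theta)$ is continuous in $\theta$. The chart has Jacobian $1+O(\varepsilon)$, and the claim follows. ∎

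**Proposition 2.** *Let $z,z'\in\Omega_\nu$, and let $b,b'\in\partial K$ be positive multiples of $\theta_\nu+z$ and $\theta_\nu+z'$. Then*
$$2\tau(b,b')=(1+O(\varepsilon))\,\|z-z'\|_{B_\nu}.$$

*Proof.* Write $\theta=\theta_\nu$ and
$$\alpha(\theta+z)+\beta(\theta+z')=\xi+\tfrac{\alpha+\beta}2(z+z'),\qquad \xi=(\alpha+\beta)\theta+\tfrac{\alpha-\beta}2(z-z').$$
Since $|\alpha+\beta|\le\|\xi\|$ and $z,z'=O(\varepsilon)$, the left side has $K$-norm $(1+O(\varepsilon))\|\xi\|_K$. Also, $\theta+z$ and $\theta+z'$ have $K$-norm $(1+O(\varepsilon))\|\theta\|_K$. Therefore
$$\tau(b,b')=\frac{1+O(\varepsilon)}{\|\theta\|_K}\ \min_{(\alpha,\beta)\ne0}\frac{\|\xi\|_K}{\max(|\alpha+\beta|,|\alpha-\beta|)} .$$
The infimum of $\|\xi\|_K/|\alpha+\beta|$ is at least $1/R$. The infimum of $\|\xi\|_K/|\alpha-\beta|$ equals $\frac12\|z-z'\|_{P_\theta K}=O(\varepsilon)$, so it is the smaller one. Dividing it by $\|\theta\|_K$ gives $\frac12\|z-z'\|_{B_\nu}$. ∎

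### 6.9 Proof of Theorem 3

In Steps 1–4, $k\ge3$ is fixed, and we let $n\to\infty$ before $\varepsilon\to0$. Error terms other than $O(\varepsilon)$ may depend on $\varepsilon$ and on the other choices made before $n$.

**Step 1: the lower bound on $D^*$.** Use the setting of (3). An invertible linear map applied to all the $a_i$ does not change $E$, so by F1 we may take $R=\sqrt k$. After sign changes, the direction of each $b_i$ lies in a cell and has a chart point $z_i$. The chart points in a cell are distinct.

Cover each $\Omega_\nu$ by finitely many cubes of total volume at most $(1+\varepsilon)|\Omega_\nu|$. Choose $0<\eta<1$ so that, for each such cube $Q$, the set $Q+\eta B_\nu$ lies in the concentric dilate of $Q$ by $1+\varepsilon$. The cubes and $\eta$ can be chosen to depend only on $k$ and $\varepsilon$. Assign each point to a cube containing it, and discard at most one point per cube so that the number $N_Q$ of remaining points is even.

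In each cube, take an optimal perfect matching for the metric
$$\rho(z,z')=\min(\|z-z'\|_{B_\nu},\eta).$$
By F5, its $\rho$-length is the value of a moat packing for $B_\nu$.

All radii of this packing are at most $\eta$. Indeed, the members containing $z$ form a chain. The largest is odd, so it omits some $z'$, and then $r_z\le\rho(z,z')\le\eta$. The region thus lies in the dilated cube, and Definition 1 bounds the length of the matching by
$$(1+\varepsilon)\,(\sigma_\nu|Q|)^{1/d}N_Q^{1-1/d}.$$
By Hölder's inequality and Proposition 1, the total over all cubes is at most $(1+O(\varepsilon))\gamma_kn^{1-1/d}$.

Call a matched pair long if its $\rho$-length is $\eta$. Choose one endpoint from each long pair in a cube. These endpoints are $\eta$-separated, since otherwise exchanging partners would shorten the matching. So there are $O(1)$ long pairs, uniformly in $K$. Discard them.

For every remaining pair, Proposition 2 and Lemma 2(a) give
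$$\mu_{ij}^2\ge1-2\tau_{ij}\ge1-(1+O(\varepsilon))\rho(z_i,z_j).$$
Lemma 1 now yields
$$D^*(p,n)\ge\frac n2-(1+O(\varepsilon))\,\gamma_k\,n^{1-1/d}-O(1). \tag{10}$$

**Step 2: choosing points for the upper bound.** Fix any convex body $K\subset\mathbb R^k$. For each $\nu$, choose a compact Jordan measurable set $\Omega'_\nu$ in the interior of $\Omega_\nu$, with $|\Omega'_\nu|\ge(1-\varepsilon)|\Omega_\nu|$.

Choose also a nearly optimal moat packing for $B_\nu$ whose region lies in the interior of a parallelepiped $Q_\nu$. Scale it so that its value equals its number of points $N_\nu$. Near-optimality then reads
$$N_\nu/|Q_\nu|\ge(1-\varepsilon)\sigma_\nu .$$
Tile $\theta_\nu^\perp$ by translates of $Q_\nu$, and repeat the packing in every tile. Regions in different tiles are disjoint, so (5) holds for all pairs of points. The distances $\|z-z'\|_{B_\nu}$ are bounded below by some $c_1>0$, and the radii are bounded above.

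The next choice will make the directions equal in length. Take a number $r$, common to all cells and larger than all radii, and put $w_z=\sqrt{r-r_z}$. For $r$ large enough,
$$(w_z-w_{z'})^2\le\varepsilon c_1\qquad\text{for all }z,z'. \tag{11}$$

Group the tiles into $L\times\dots\times L$ arrays, called blocks, separated by corridors of deleted tiles. Make the corridors wide enough that points in different blocks have $B_\nu$-distance at least $2r$. Then fix $L$ so large that at most a fraction $\varepsilon$ of the tiles is deleted.

Shrink the point configuration by a factor $h$, and keep the blocks contained in $\Omega'_\nu$. For small $h$, Proposition 1 shows that at least $(1-O(\varepsilon))I(K)h^{-d}$ points remain in total. We can therefore take
$$h=(1-O(\varepsilon))\,(I(K)/n)^{1/d} \tag{12}$$
and select exactly $n$ points $z_1,\dots,z_n$, with at most one block incomplete.

For $z_i\in\Omega_\nu'$, put $a_i=(\theta_\nu+z_i)/\|\theta_\nu+z_i\|_K$. Let $A$ be the $k\times n$ matrix with these columns. The directions of the $a_i$ are separated by a constant multiple of $n^{-1/d}$. By comparing volumes, a band of sufficiently small fixed width around any equator contains at most half of them. Hence, for some $c_2>0$ and all large $n$,
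$$AA^T\succeq c_2nI_k . \tag{13}$$
In particular, $E=\ker A$ has dimension $p$.

**Step 3: choosing the inner product.** Let $H_0$ be the block diagonal matrix whose part on each block is
$$h\Big(\sum_Sy_S\mathbf 1_S\mathbf 1_S^T+ww^T\Big).$$
Here $y_S$ and $w$ are the quantities before shrinking, and we take a principal submatrix on the incomplete block.

The matrix $H_0$ is positive semidefinite and has constant diagonal $hr$. Its blocks have bounded size, so its operator norm is $O(h)$. For a sign vector $s$ and an odd set $S$, we have $(\mathbf 1_S^Ts)^2\ge1$. Since the weights in each tile sum to its number of points,
$$s^TH_0s\ge h(n-O(1)).$$

For $i,j$ in the same cell,
$$(e_i-e_j)^TH_0(e_i-e_j)\le(1+\varepsilon)\|z_i-z_j\|_{B_\nu}.$$
Within a block this follows from (5) and (11). Between blocks the left side is $2hr$, and the corridors give the bound.

By Proposition 2, a multiple $H=(2-O(\varepsilon))H_0$ therefore satisfies
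$$\tfrac14(e_i-e_j)^TH(e_i-e_j)\le\tau(a_i,a_j)\qquad\text{for $i,j$ in the same cell.} \tag{14}$$

Put $G=I_n-H$, so that $G\succeq\frac12I_n$ for large $n$. Give $\mathbb R^n$ the inner product $x^TG^{-1}x'$. With this inner product, identify $E$ with Euclidean $\mathbb R^p$, and let $u_i$ be the orthogonal projection of $Ge_i$ onto $E$. The inner product of $u_i$ with $x\in E$ is then $x_i$. By (2),
$$V_{\max}^2\le\max_ss^TGs\le n-(2-O(\varepsilon))hn+O(1). \tag{15}$$

The orthogonal complement of $E$ is the range of $GA^T$. Hence
$$\|u_i\|^2=G_{ii}-(AGe_i)^T(AGA^T)^{-1}(AGe_i)=G_{ii}-O(1/n).$$
Here we used (13), together with $AGe_i=O(1)$, which holds because the blocks have bounded size. Since $G$ has constant diagonal, normalizing the $u_i$ changes $V_{\max}^2/V_{\min}^2$ by a factor $1+O(1/n)$.

**Step 4: estimating $V_{\min}$.** Let $x\in E$ with $\|x\|_1=1$. Then
$$x^TG^{-1}x=\sum_lx_l^2+x^THx+O(h^2).$$
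Take $i,j,t$ as in Lemma 3. If $t\ge h^{2/3}$, that lemma bounds the expression by $\frac12-h^{2/3}+O(h)<\frac12$.

Suppose $t<h^{2/3}$. Since $\|x\|_\infty\le\frac12$, there are signs $s_i,s_j$ with
$$\big\|x-\tfrac12(s_ie_i+s_je_j)\big\|_1=2t .$$
As $Ax=0$, this implies $\|s_ia_i+s_ja_j\|_K\le4t$. Lines from different sets $\Omega'_\nu$ make angles bounded away from zero. Within one cell, $\|a_i+a_j\|_K$ is bounded away from zero. For large $n$, the indices $i,j$ thus belong to the same cell and $s_i=-s_j$.

By (14) and Lemma 3,
$$x^THx\le\frac t{1-t}+O(ht),\qquad \sum_lx_l^2\le\frac12-t+2t^2 .$$
The terms linear in $t$ cancel. In both cases, then, $x^TG^{-1}x\le\frac12+O(h^{4/3})$. This means that $V_{\min}^{-2}\le\frac12+O(h^{4/3})$.

Combining this with (12), (15) and the normalization, we obtain
$$D(p,n)\le\frac n2-(1-O(\varepsilon))\,I(K)^{1/d}\,n^{1-1/d}+o(n^{1-1/d}).$$
Let $n\to\infty$, then $\varepsilon\to0$, and finally take the supremum over $K$. Together with (10), this proves the asymptotic formula for fixed $k\ge3$.

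**Step 5: the full range of $k$.** For $k=2$, the formula follows from Theorem 1 and $\gamma_2=\pi/2$. For fixed $k\ge3$, comparing the formula with the upper bound on $D^*$ in Theorem 2 gives $\gamma_k\ge1$. Lemma 5 gives $\gamma_k\le(C'_k)^{1/(k-1)}$, and $C_k'=O(\sqrt k)$. Hence $\gamma_k\to1$.

If $k\to\infty$ and $k=o(\log n)$, then $n^{-1/d}\to0$ and $k\sqrt n=o(n^{1-1/d})$. Theorem 2 gives the formula in this case. Every sequence of values of $k$ has a subsequence that is constant or tends to infinity. The formula therefore holds throughout the stated range.

Finally, suppose $k\ge c\log n$ and $k=o(\sqrt n)$. Put $c_0=\min(c,\frac12)$. Build the vectors $a_i$ of Section 6.6 in dimension $\lfloor c_0\log n\rfloor\le k$, which Lemma 4 permits. With $\zeta=e^{-1/c_0}<\frac15$, Lemma 4 and (9) give
$$\limsup\frac{D(p,n)}n\le\frac12-\zeta+5\zeta^2<\frac12 . \qquad∎$$
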